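# The Statistical Benefit of Fine-Tuning in Diagonal Linear Networks Requires Data Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a diagonal linear network is pretrained on all but $m$ coordinates of an $s$-sparse target in dimension $d$. Declèves, Boursier and Flammarion (2026) proved that gradient flow then needs only $O(s+m\log d)$ samples. We show that this gain cannot be extended to stochastic gradient descent (SGD) that uses each sample once. If $s\le d^{\epsilon}$ and a single coordinate is missing, one-pass SGD needs $\Omega(s\log d)$ samples, even when all other coefficients are inherited exactly and the labels are noiseless. The bound holds for every layer imbalance and all adaptive step sizes and batch sizes. The steps may be arbitrarily large and may be chosen with knowledge of the target. The bound is tight, because one-pass SGD attains the same order from scratch. On the instance with one missing coordinate, $O(\log d)$ passes over $O(s+\log d)$ samples suffice.

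## 1 Introduction

Fine-tuning is valued for the data it saves. Declèves et al. (2026) quantified this saving for sparse regression with two-layer diagonal linear networks (DLNs). From a clean, correctly signed initialization that misses $m$ of the $s$ true coordinates, gradient flow recovers a noiseless target from $O(s+m\log d)$ samples as the layer imbalance vanishes. Inherited coordinates thus avoid the factor $\log d$.

Gradient flow is the small-step limit of SGD on a fixed dataset, so it revisits each sample indefinitely. Practical fine-tuning takes finite steps and often runs for one epoch. *How much of the benefit of pretraining survives when each sample is used once?*

We prove that at most a constant factor survives. The obstruction comes from the inherited coordinates themselves. To be learned, a missing weight must outgrow the irrelevant weights by a power of $d$. Every fresh gradient that promotes it also perturbs the weights that are already correct, and reducing this perturbation by a constant factor costs order $s$ fresh samples. Each doubling of the missing weight therefore costs order $s$ samples. On a fixed dataset, the residual instead becomes orthogonal to the inherited columns, and the perturbation stops.

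This picture is easy to believe for a small constant step size, but other schedules could plausibly do better. A schedule might alternate long steps with repair phases, use gradient noise to change the imbalance, or destroy the pretrained predictor and rebuild it. Our main theorem excludes all of these, with no stability assumption on the trajectory.

### 1.1 Related work

**Fine-tuning diagonal linear networks.** We use the model and initialization of Declèves et al. (2026), who prove upper bounds and leave finite imbalance open. Lippl and Lindsey (2024) and Anguita et al. (2026) study the implicit bias when the predictor is reset before fine-tuning. Rofin et al. (2026) relate the learning rate to forgetting. In single-index models, Nwemadji et al. (2026) show that pretraining can slow down low-rank adaptation.

**One pass versus several.** Data reuse is known to help in least squares (Pillaud-Vivien et al., 2018) and multi-index models (Dandi et al., 2024). The closest separation to ours is that of Kovačević et al. (2026), in which full-batch descent removes a factor $\log d$ for a single-index model. The one-pass lower bound for such models, due to Ben Arous et al. (2021), concerns a small constant step size. Here the logarithm is the entire benefit of pretraining, and the lower bound covers unbounded adaptive steps.

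**SGD on diagonal linear networks.** Even et al. (2023) show that finite steps alter the effective initialization scale. We use the same product form of the iterates. Ding et al. (2025) prove bounds that match up to logarithms for one prescribed one-pass schedule under power-law spectra. García Malaxechebarría et al. (2026) derive a high-dimensional limit for bounded deterministic schedules. To our knowledge, no earlier lower bound for DLNs is uniform over schedules and pretrained predictors.

## 2 A one-pass model of fine-tuning

### 2.1 Sparse regression and pretrained predictor

Samples are independent copies of $(x,y)$, where $x\sim\mathcal N(0,I_d)$ and $y=\langle x,\beta^\star\rangle+\sigma\varepsilon$, with $\varepsilon\sim\mathcal N(0,1)$ independent of $x$. The excess risk of $\beta$ is $\|\beta-\beta^\star\|^2$, and all norms are Euclidean. Let $S=\operatorname{supp}(\beta^\star)$ and $s=|S|$. We assume throughout that
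$$a\le|\beta_j^\star|\le La,\qquad j\in S.$$

The pretrained predictor $\beta^0$ is deterministic, with support $S_{\rm init}$. The *missing* coordinates are $M_0=S\setminus S_{\rm init}$, and $m=|M_0|$. The *null* coordinates are $N=(S\cup S_{\rm init})^c$.

The network is $\beta=u\odot v$. It is initialized with $u_0\odot v_0=\beta^0$ and $u_{0j}^2-v_{0j}^2=2\mu$ for every $j$, where $\mu>0$ is the imbalance.

### 2.2 SGD with an arbitrary schedule

Step $t$ draws $b_t\geq1$ fresh samples $(X_t,y_t)$ and forms the residual vector $r_t=y_t-X_t\beta_{t-1}$. It then takes a gradient step on the squared loss:
$$u_t=u_{t-1}+h_t\odot v_{t-1},\qquad v_t=v_{t-1}+h_t\odot u_{t-1},\qquad h_t=\frac{\gamma_t}{b_t}X_t^\top r_t. \tag{1}$$

A *schedule* chooses $b_t$ as a function of the past, and $\gamma_t\ge0$ as a function of the past and of $r_t$. It may be randomized and may depend on $\beta^\star$. Warm-up, cyclic steps, growing batches and line search on the population risk are all schedules. So is SGD on the Huber loss with batch size one.

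Put $p=(u+v)^2/4$ and $q=(u-v)^2/4$, coordinatewise. Then
$$\beta=p-q,\qquad p_t=p_{t-1}(1+h_t)^2,\qquad q_t=q_{t-1}(1-h_t)^2,\qquad p_0q_0=\mu^2/4. \tag{2}$$

## 3 Statistical limits of one-pass fine-tuning

In the statements below, $\epsilon,c,C>0$ depend only on $L$, and $d$ exceeds a constant depending only on $L$.

### 3.1 A lower bound for every schedule

**Theorem 1 (One-pass lower bound).** *Suppose $s\le d^{\epsilon}$, $|N|\ge d/2$ and $m\ge1$. Fix any $\mu>0$, any $\sigma\ge0$ and any schedule. With probability at least $1-d^{-\epsilon/2}$, every iterate computed from at most $\epsilon s\log d$ samples satisfies*
$$\max_{i\in M_0}|\beta_{ti}|\le d^{-1/4}\|\beta_{t,N}\|\qquad\text{and}\qquad \|\beta_t-\beta^\star\|^2\ge(1-d^{-1/3})\,\|\beta^\star_{M_0}\|^2 .$$

The inherited values are unrestricted. If they are exact, then $\|\beta^\star_{M_0}\|^2$ is the excess risk of the pretrained model. In that case no stopping rule improves on the pretrained model by more than a vanishing fraction.

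*Proof sketch.* The noise in (2) rescales all weights by a common factor, which the schedule controls. We therefore compare a missing coordinate with the null coordinates, and the common factor cancels.

First, there are too many null coordinates for a schedule to steer them. A uniform law of large numbers bounds their total size from below (Lemma 3).

Second, a missing coordinate can overtake them only through the drift of its gradient (Lemma 2). This drift is weak whenever the risk is of order $sa^2$.

Third, we control the low-risk steps with a robust measure of the spread of the true weights. The logarithm of this spread falls by only $O(1/s)$ per sample, and it rises whenever the missing coordinate gains drift (Lemma 4). The low-risk drift from $n$ samples is therefore $O(n/s+\log s)$, whereas order $\log d$ is needed. Appendices A–D give the full proof.

### 3.2 Training from scratch attains the bound

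**Theorem 2 (One-pass upper bound).** *Let $\sigma=0$ and let each $\beta^0_j$ lie between $0$ and $\beta_j^\star$, which allows $\beta^0=0$. Take $\mu=ad^{-3}$, $b_t=1$ and $\gamma_t=c/(as)$. At a deterministic time $T\le Cs\log d$, we have $\|\beta_T-\beta^\star\|^2\le a^2/d$ with probability at least $1-C(s^{-1}\log d+d^{-1/2})$.*

Theorems 1 and 2 together determine the one-pass sample complexity.

**Corollary.** *Let $\sigma=0$ and $\log^2d\le s\le d^\epsilon$. Obtain $\beta^0$ by setting $m$ nonzero entries of $\beta^\star$ to zero. With the best imbalance and schedule, one-pass SGD needs $\Theta(s\log d)$ samples to reach excess risk $a^2/2$ with probability $1/2$. This holds for every $1\le m\le s$.*

### 3.3 Comparison with data reuse

The separation from gradient flow does not depend on infinitesimal steps or vanishing imbalance.

**Theorem 3 (Logarithmically many passes).** *Let $\sigma=0$, and obtain $\beta^0$ by setting one nonzero entry of $\beta^\star$ to zero. Take $\mu=ad^{-3}$ and $\gamma_t=c/a$, and use the same $n\ge C(s+\log d)$ samples at every step of (1). At a deterministic time $T\le C\log d$, we have $\|\beta_T-\beta^\star\|^2\le a^2/d$ with probability at least $1-1/d$.*

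| Method | Initialization | Samples | Source |
|---|---|---|---|
| Gradient flow, $\mu\to0$ | $m$ missing | $O(s+m\log d)$ | Declèves et al. |
| $O(\log d)$ passes | one missing | $O(s+\log d)$ | Theorem 3 |
| One pass, best schedule | any $m\geq1$ missing | $\Theta(s\log d)$ | Theorems 1 and 2 |
| One pass, best schedule | from scratch | $\Theta(s\log d)$ | Theorems 1 and 2 |

*Table 1: Noiseless sample sizes in the regime of the corollary.*

Theorems 1 and 3 give a gap of order $\min(s,\log d)$. When $\log d\asymp s$, one pass needs quadratically more samples than data reuse.

The obstruction belongs to the SGD dynamics. In the instance of Theorem 3, correlating the residuals of $\beta^0$ with the inputs identifies the missing coordinate from $O(\log d)$ samples.

## 4 Conclusion

The guarantee $s+m\log d$ for fine-tuning a DLN relies on data reuse. With one pass, a pretrained model that lacks one coordinate needs the same order of samples as a model that lacks all of them.

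**Limitations and extensions.** Theorem 1 concerns the iterates of (1). It does not cover momentum, weight decay, coordinatewise step sizes or post-processing. Nor does it cover step sizes that inspect the current inputs other than through the residuals. We have not optimized the exponent in $s\le d^\epsilon$, and the upper bounds are proved only without noise. The sample complexity between two and $o(\log d)$ passes remains open.

## References

- Anguita, Locatello, Saxe, Mondelli, Mancini, Lippl, Domine (2026). A theory of how pretraining shapes inductive bias in fine-tuning. arXiv:2602.20062.
- Ben Arous, Gheissari, Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR* 22.
- Dandi, Troiani, Arnaboldi, Pesce, Zdeborová, Krzakala (2024). The benefits of reusing batches for gradient descent in two-layer networks. arXiv:2402.03220.
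- Declèves, Boursier, Flammarion (2026). Statistical benefits of fine-tuning from pretrained initialization in diagonal linear networks. arXiv:2609.34756.
- Ding, Zhang, Zhao, Fang (2025). Scaling law for stochastic gradient descent in quadratically parameterized linear regression. arXiv:2502.09106.
- Even, Pesme, Gunasekar, Flammarion (2023). (S)GD over diagonal linear networks. arXiv:2302.08982.
- García Malaxechebarría, Paquette, Fazel, Drusvyatskiy (2026). High-dimensional limit of SGD for diagonal linear networks. arXiv:2605.17177.
- Goldberg, Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- Huber (1981). *Robust Statistics*. Wiley.
- Kovačević, Ji, Wu, Soltanolkotabi, Mondelli (2026). Full-batch gradient descent outperforms one-pass SGD. arXiv:2602.02431.
- Lippl, Lindsey (2024). Inductive biases of multi-task learning and finetuning. arXiv:2310.02396.
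- Nwemadji, Loureiro, Barbier (2026). When pre-training hurts LoRA fine-tuning. arXiv:2602.02855.
- Pillaud-Vivien, Rudi, Bach (2018). Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. *NeurIPS*.
- Rofin, Varre, Flammarion (2026). (How) learning rates regulate catastrophic overtraining. arXiv:2604.13627.
- Vaškevičius, Kanade, Rebeschini (2019). Implicit regularization for optimal sparse recovery. *NeurIPS*.

---

# Appendix

By rescaling and flipping coordinates, we assume $a=1$ and $\beta^\star\ge0$. Write $\Lambda=\log d$ and $e_t=\beta^\star-\beta_t$, and let $Z$ denote a standard normal variable. The constants $c,C$ may depend on $L$ but never on $\epsilon$. We choose $\epsilon$ small first, and then $d$ large.

## A Statistical Preliminaries

### A.1 Gaussian representation of a step

Let $n=\lfloor\epsilon s\Lambda\rfloor\le d^{2\epsilon}$. Once the next batch would bring the sample count above $n$, continue with $b_t=1$ and $\gamma_t=0$. It then suffices to study $n$ steps with $\sum_t b_t\le2n$. Define
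$$E_t^2=\|e_t\|^2+\sigma^2,\quad k_t=\frac{e_{t-1}}{E_{t-1}},\quad \chi_t=\frac{\|r_t\|}{E_{t-1}},\quad \tau_t=\frac{\gamma_t\|r_t\|}{b_t},\quad \zeta_t=\frac{X_t^\top r_t}{\|r_t\|}.$$
Then $h_t=\tau_t\zeta_t$ and $\|k_t\|\le1$. Given the past, $\chi_t^2$ is chi-square with $b_t$ degrees of freedom.

Let $\mathcal G_t$ be generated by the past, $r_t$ and $\gamma_t$. Gaussian conditioning gives
$$\zeta_t\mid\mathcal G_t\sim\mathcal N(\chi_tk_t,\;I-k_tk_t^\top).$$
If $E_{t-1}=0$, set $\tau_t=0$ and $k_t=0$, and draw $\chi_t,\zeta_t$ from these laws. Using an auxiliary independent $g_t\sim\mathcal N(0,1)$, write
$$\zeta_t=z_t+(\chi_t-g_t)k_t. \tag{3}$$
The vector $z_t$ is standard Gaussian and independent of $\mathcal G_t$. Hence all entries $z_{tj}$ are i.i.d.

With probability $1-Cd^{-\epsilon}$,
$$\sum_{t\le n}(1+\chi_t+|g_t|)^2\le Cn,\qquad d^{-4\epsilon}\le|\zeta_{tj}|\le d^{4\epsilon}\quad(t\le n,\ j\in S). \tag{4}$$
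The first bound is a chi-square tail bound, and with (3) it gives the upper bound on $|\zeta_{tj}|$. For the lower bound, given the past, $\zeta_{tj}$ has the law of $k_{tj}\chi_t+(1-k_{tj}^2)^{1/2}Z$. One of the two coefficients has modulus at least $2^{-1/2}$, so the density is bounded by an absolute constant. A union bound over $ns\le d^{3\epsilon}$ pairs finishes the argument.

Set $\lambda(\tau)=\mathbb E\log|1+\tau Z|$ and $\nu_t=\min(\tau_t,1)$, and define
$$U_t=\sum_{l\le t}\lambda(\tau_l),\quad V_t=\sum_{l\le t}\nu_l^2,\quad B_t=\sqrt{\Lambda(\Lambda+V_t)},\quad \alpha_t=\max_{l\le t}\min(\tau_l,1/\tau_l),$$
$$\ell^\pm_{tj}=\sum_{l\le t}\log|1\pm h_{lj}|,\qquad \omega_{tj}=\ell^+_{tj}-\ell^-_{tj},$$
with $\alpha_0=0$. Here $U_t$ is the common logarithmic growth of the weights, and $B_t$ is the scale of deviations from it. By (2),
$$\beta_{tj}=\tfrac\mu2\big(e^{2\ell_{tj}^+}-e^{2\ell_{tj}^-}\big),\qquad j\notin S_{\rm init}. \tag{5}$$

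Whenever $\min(|h|,1/|h|)\le1/3$, we have $\big|\log|\frac{1+h}{1-h}|\big|\le3\min(|h|,1/|h|)$. So (4) implies
$$\min(1,|\omega_{tj}|)\le3nd^{4\epsilon}\alpha_t\le d^{7\epsilon}\alpha_t,\qquad j\in S. \tag{6}$$

### A.2 Growth of the true coordinates

**Lemma 1 (One-step moments).** *Let $\tau\ge0$, $\nu=\min(\tau,1)$ and $0<\kappa\le1/4$. Then*
$$c\kappa^2\nu^2\le\log\mathbb E|1+\tau Z|^\kappa-\kappa\lambda(\tau)\le C\kappa^2\nu^2 .$$
*If $\zeta\sim\mathcal N(\chi k,1-k^2)$ with $\chi\ge0$ and $|k|\le1$, and $\theta=(1+\chi)|k|$, then*
$$\log\mathbb E|1\pm\tau\zeta|^\kappa\le\kappa\lambda(\tau)+C\kappa^2\nu^2+C\kappa\log(1+\nu\theta).$$

*Proof.* Let $Y(z)=\log|\min(1,1/\tau)+\nu z|$, which differs from $\log|1+\tau z|$ by a constant. Write $Y=Y(Z)$. We first check that
$$\mathbb E\,Y^2e^{|Y|/2}\le C\nu^2.$$
For $\tau\ge1$, this follows from local integrability of $|x|^{-1/2}\log^2|x|$. For $\tau<1$, we have $|Y|\le2\nu|Z|$ on $\{|Z|\le1/(2\nu)\}$. By the same integrability, the complement contributes at most $Ce^{-c/\nu^2}$.

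It follows that $|\mathbb EY|\le C\nu$ and $\operatorname{Var}(e^{\kappa Y})\le C\kappa^2\nu^2$. The upper bound in the first claim now follows from $e^x\le1+x+x^2e^{|x|}$.

The values of $Y(\cdot)$ on $[2,3]$ exceed those on $[0,1]$ by at least $\log(1+\nu/2)$. Hence $\mathbb E(Y-\mathbb EY)_+\ge c\nu$. The lower bound follows from $e^x\ge1+x+x_+^2/2$.

For the second claim, by symmetry it suffices to treat the plus sign. If $\theta\le1/2$, the chi-square divergence of the law of $\zeta$ from that of $Z$ is
$$(1-k^4)^{-1/2}e^{\chi^2k^2/(1+k^2)}-1\le C\theta^2.$$
Cauchy–Schwarz gives $\mathbb Ee^{\kappa Y(\zeta)}\le\mathbb Ee^{\kappa Y}+C\kappa\nu\theta$, which suffices because $\mathbb Ee^{\kappa Y}\ge c$.

If $\theta>1/2$, Jensen's inequality gives $\log\mathbb Ee^{\kappa Y(\zeta)}\le\kappa\log(1+3\nu\theta)$. In this case also $-\mathbb EY\le C\nu\le C'\log(1+\nu\theta)$. ∎

Define the drift of coordinate $j$ by
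$$D_{tj}=\sum_{l\le t}\log\big(1+\nu_l(1+\chi_l)|k_{lj}|\big).$$

**Lemma 2 (Growth is limited by drift).** *With probability $1-Cd^{-\epsilon}$, for all $t\le n$ and $j\in S$,*
$$\ell^\pm_{tj}\le U_t+CD_{tj}+C\sqrt\epsilon\,B_t.$$

*Proof.* For $v\in\{0,\dots,n\}$, let $\kappa=\sqrt{\epsilon\Lambda/(\Lambda+v)}$. By Lemma 1,
$$\exp\{\kappa(\ell^\pm_{tj}-U_t-CD_{tj})-C\kappa^2V_t\}$$
is a nonnegative supermartingale starting at one. It ever exceeds $d^{4\epsilon}$ with probability at most $d^{-4\epsilon}$. Take a union bound over $v$, $j$ and the sign, and at time $t$ use $v=\lfloor V_t\rfloor$. ∎

## B The Null Coordinates

**Lemma 3 (Null mass).** *There is an absolute constant $c_1>0$ such that, with probability $1-Cd^{-\epsilon}$, for all $t\le n$,*
$$\|\beta_{t,N}\|\ge d^{1/3}\alpha_t\,\mu\,e^{2U_t+c_1B_t}.$$

*Proof.* **A deterministic schedule.** Fix a nonzero $\tau\in[0,\infty)^n$, with corresponding terminal values $U,V,B,\alpha$. For $z\in\mathbb R^n$, put $\ell^\pm(z)=\sum_l\log|1\pm\tau_lz_l|$ and $\omega=\ell^+-\ell^-$. Let $K=d^{1/20}$. Call $z$ *good for $\tau$* if

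1. $|1\pm\tau_lz_l|\ge\max(1,\tau_l)/K$ for all $l$ and both signs;
2. $|\omega(z)|\ge\alpha/K$;
3. $2\ell^+(z)\ge2U+c_1B-2c_1\Lambda$.

Let $z$ be standard Gaussian. Condition 1 fails with probability at most $Cn/K$.

For condition 2, consider a summand of $\omega$ whose $\tau_l$ attains $\alpha$. It takes each value at most twice. Its derivative has modulus
$$\frac{2\tau_l}{|1-\tau_l^2z_l^2|}\ge\frac{2\alpha}{1+z_l^2}.$$
Its density is therefore at most $1/\alpha$. By independence of the summands, condition 2 fails with probability at most $2/K$.

For condition 3, let $\kappa=\kappa_0\Lambda/B$ with $\kappa_0$ a small absolute constant, and let $A=e^{\kappa(\ell^+-U)}$. Since $\kappa^2V\le\kappa_0^2\Lambda$, Lemma 1 gives $\mathbb EA\ge e^{c\kappa^2V}$ and $\mathbb EA^2\le d^{1/40}$. By the Paley–Zygmund inequality, with probability at least $d^{-1/40}/4$,
$$\ell^+-U\ge c\kappa V-1/\kappa\ge c\kappa_0(B-\Lambda)-\frac{B}{\kappa_0\Lambda}.$$
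For large $d$, this implies condition 3 with $c_1=c\kappa_0\le1/100$. Altogether, $z$ is good with probability at least $d^{-1/40}/8$.

**All schedules at once.** We use a theorem of Goldberg and Jerrum (1995). Consider a family of sets with $P$ real parameters, defined by a fixed Boolean formula in $Q$ polynomial inequalities of degree at most $D$. Its VC dimension is at most $2P\log_2(8eDQ)$.

Conditions 1–3 can be written with $O(n)$ such inequalities of degree $O(n)$, using the products $\prod_l(1\pm\tau_lz_l)^2$. The parameters are $\tau$ and two thresholds. The good sets thus lie in a family of VC dimension $O(n\log n)$.

The vectors $(z_{lj})_{l\le n}$, $j\in N$, are i.i.d. By the VC inequality, with probability $1-1/d$, all their empirical frequencies on this family are within $d^{-1/3}$ of the true probabilities. Every nonzero $\tau$ then has at least $d^{39/40}/32$ good null coordinates. Apply this to the realized sequence $(\tau_1,\dots,\tau_t,0,\dots,0)$. If that sequence vanishes, the claim is trivial.

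**Feedback.** By (3) and (4), $\sum_{l,j}(\zeta_{lj}-z_{lj})^2\le Cn$. So all but $Cn\sqrt d$ coordinates satisfy $\max_l|\zeta_{lj}-z_{lj}|\le d^{-1/4}$. At least $d^{0.9}$ good coordinates remain.

For each of them, condition 1 gives $|\partial_l\ell^+|\le2K$ and $|\partial_l\omega|\le8K^2\alpha_t$ along the segment from $z$ to $\zeta$. Replacing $z$ by $\zeta$ therefore changes $\ell^+$ by at most $1$ and $\omega$ by at most $\alpha_t/(2K)$. By (5),
$$|\beta_{tj}|=\tfrac\mu2e^{2\ell^+_{tj}}\,|1-e^{-2\omega_{tj}}|\ge c\,d^{-0.07}\alpha_t\mu\, e^{2U_t+c_1B_t}.$$
Summing squares proves the lemma, since $0.45-0.07>1/3$. ∎

## C The Spread of the True Weights

We use an M-estimator of scale (Huber, 1981), so that a small fraction of badly behaved coordinates does not matter. Let $\phi(y)=y^2/(1+y^2)$, with $\phi(-\infty)=1$ and $\phi'(-\infty)=0$. For $\xi\in[-\infty,\infty)^s$ and a small absolute constant $\eta$, define
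$$\Psi(\xi,w)=w^{-2}+\sum_j\phi(\xi_j/w),\qquad \rho(\xi)=\max\{w\in(0,1/8]:\Psi(\xi,w)\ge\eta s\}.$$
Then $1/(64s)\le\rho^2\le1/64$. As functions of $w$, $\Psi$ decreases and $w^2\Psi$ does not decrease. Therefore
$$\Psi(\xi,w)\ge\eta s\quad\Longrightarrow\quad\rho(\xi)^2\ge\min\Big\{\frac1{64},\ \frac{w^2\Psi(\xi,w)}{\eta s}\Big\}. \tag{7}$$

**Lemma 4 (Spread is slow to remove).** *Fix $\xi$, $\tau\ge0$, $\chi\ge0$ and $k\in\mathbb R^s$ with $\|k\|\le1$. Let $\zeta\sim\mathcal N(\chi k,I-kk^\top)$ and $\xi_j'=\xi_j+\log|1+\tau\zeta_j|$. Write $\rho=\rho(\xi)$, $\rho'=\rho(\xi')$ and $\nu=\min(\tau,1)$. The smallest $W\ge0$ with*
$$\rho'^2\ge e^{-W}\min\{1/64,\ \rho^2+\nu^2\}$$
*satisfies $\mathbb Ee^W\le\exp(C(1+\chi^2)/s)$.*

*Proof.* Assume $\tau>0$. Since $e^W\le s$ always, events of probability $Ce^{-cs}$ contribute $O(1/s)$ and may be discarded. Write $\zeta=z+(\chi-g)k$ as in (3), and put $H=1+\chi/\sqrt s$.

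**Typical draws.** For small absolute constants $c_2$ and $\eta_1\le10^{-4}$, the following hold outside such an event.

- **(E1)** $s/2\le\|\zeta\|^2\le9H^2s$.
- **(E2)** If $\chi^2\le\eta_1s$, any set of at most $\eta_1s$ coordinates carries at most one eighth of $\|\zeta\|^2$.
- **(E3)** At least $s/2$ coordinates satisfy $|\xi'_j|\ge c_2\nu/H$.

(E1) follows from chi-square concentration, because $\zeta$ and $z$ have the same projection orthogonal to $k$. (E2) follows from a union bound over subsets for $z$, together with $\|\zeta-z\|\le2\sqrt{\eta_1s}$.

For (E3), consider the coordinates with $k_j^2\le10/s$. There are at least $9s/10$ of them. The derivative of $\log|1+\tau x|$ has modulus at least $\nu/(1+|x|)$. So the set
$$I_j=\big\{x:\ |x|\le8H,\ \big|\xi_j+\log|1+\tau x|\big|<c_2\nu/H\big\}$$
consists of at most two intervals, each of length at most $18c_2$. On $\{|g|\le c_2\sqrt s\}$, each $\zeta_j$ lies within $4c_2$ of $z_j+\chi k_j$. These latter variables are independent with unit variance. With probability at least $9/10$, we have $|z_j|\le3$ and $z_j+\chi k_j$ is farther than $4c_2$ from $I_j$. In that case $|\zeta_j|\le8H$ and $\zeta_j\notin I_j$. Hoeffding's inequality gives (E3).

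Now choose $\eta_2=\eta_1/1400$ and $\eta=c_2^2\eta_2/640$. For the rest of this proof, write
$$y=\xi/\rho,\qquad y'=\xi'/\rho,\qquad x=\tau\zeta/\rho.$$

**Case 1: $\|x\|^2\ge\eta_2s$.** By (E1), $\rho^2+\nu^2\le10H^2\nu^2/\eta_2$. By (E3), $\Psi(\xi',c_2\nu/H)\ge s/4$. Then (7) gives
$$\rho'^2\ge\min\{1/64,\ 16H^{-4}(\rho^2+\nu^2)\}.$$
Hence $W\le4\max\{0,\log(H/2)\}\le4\chi^2/s$.

In the remaining cases $\|x\|^2<\eta_2s$, so (E1) gives $\nu=\tau\le\rho$. For every $j$ we have
$$\begin{aligned}
\phi(y'_j)&\ge\phi(y_j+x_j)-x_j^2/8,\\
\phi(2y'_j)&\ge\phi(y_j)-9x_j^2,\\
\phi'(y_j)^2&\le2\phi'(y'_j)^2+18x_j^2.
\end{aligned} \tag{8}$$
These are trivial if $|x_j|>4$ or $y_j=-\infty$. Otherwise $|\tau\zeta_j|\le1/2$, so $|y'_j-y_j-x_j|\le x_j^2/8$ and $|y'_j-y_j|\le\frac32|x_j|$. The first and third inequalities then follow from $|\phi'|\le1$ and $|\phi''|\le2$. For the second, either $2|y'_j|\ge|y_j|$ or $|y_j|\le3|x_j|$.

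**Case 2: $\|x\|^2<\eta_2s$ and $\chi^2>\eta_1s$.** It suffices to show $\rho'\ge\rho/(CH^2)$, because then $W\le C'\chi^2/s$. This is immediate if $\Psi(\xi',\rho)\ge\eta s$.

Otherwise at most $2\eta s$ coordinates have $|y'_j|>1$. By (E3), at least $s/4$ coordinates satisfy $c_2\tau/(H\rho)\le|y'_j|\le1$. For $A\ge4$ and $|w|\le1$, we have $\phi(Aw)-\phi(2w)\ge\phi(Aw)/7$. With (8), this yields
$$\Psi(\xi',\rho/A)\ge\eta s-9\|x\|^2+\frac s{56}\min\Big\{1,\Big(\frac{Ac_2\tau}{H\rho}\Big)^2\Big\}.$$
Since $\|x\|^2\le\min\{\eta_2s,\,9H^2s\tau^2/\rho^2\}$, the right side is at least $\eta s$ for $A=CH^2$.

**Case 3: $\|x\|^2<\eta_2s$ and $\chi^2\le\eta_1s$.** Let $\theta$ be the cosine of the angle between $\zeta$ and the deterministic vector $\phi'(y)$, with $\theta=0$ if that vector vanishes. By (E1),
$$\theta^2\le6(Z^2+g^2+\chi^2)/s$$
for a standard normal $Z$. After discarding the event $Z^2+g^2>\eta_1s$, we have $\theta^2\le1/600$. We claim that
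$$\Psi\big(\xi',\rho/\sqrt{1+32\theta^2}\big)\ge\eta s+\|x\|^2/16. \tag{9}$$

Suppose first that $\Psi(\xi,\rho)\ge20\eta_2s$. Then (8) and $\phi(w)\ge\phi(2w)/4$ give $\Psi(\xi',\rho)\ge5\eta_2s-\frac94\|x\|^2$, which implies (9).

Otherwise at most $(65\cdot20+64)\eta_2s\le\eta_1s$ coordinates have $|y_j|>1/8$ or $|x_j|>1/8$. We have $\phi''\ge1$ on $[-1/4,1/4]$ and $\phi''\ge-1$ everywhere. Taylor's formula, (E2) and (8) give
$$\begin{aligned}
\Psi(\xi',\rho)&\ge\eta s+\langle\phi'(y),x\rangle+\|x\|^2/4\\
&\ge\eta s+\|x\|^2/8-2\theta^2\|\phi'(y)\|^2\\
&\ge\eta s+\|x\|^2/16-4\theta^2\|\phi'(y')\|^2 .
\end{aligned}$$
For $0\le\vartheta\le1$, direct computation gives $\phi(\sqrt{1+\vartheta}\,w)-\phi(w)\ge\vartheta\phi'(w)^2/8$. Taking $\vartheta=32\theta^2$ proves (9).

By (7), (9), (E1) and $\eta\le1/32$, we obtain $e^W\le1+32\theta^2$.

In all three cases, $e^W\le e^{C\chi^2/s}\big(1+C(Z^2+g^2)/s\big)$. Taking expectations proves the lemma. ∎

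Apply Lemma 4 conditionally on $\mathcal G_t$ to
$$\xi_{tj}=\tfrac12\log(p_{tj}/\beta^\star_j)\quad(j\in S),\qquad \rho_t=\rho(\xi_t).$$
The variable $\exp\sum_{t\le n}\big(W_t-C(1+\chi_t^2)/s\big)$ has mean at most one. By Markov's inequality and (4), $\sum_tW_t\le C\epsilon\Lambda$ with probability $1-Cd^{-\epsilon}$.

We always have $\min\{1/64,\rho^2+\nu^2\}\ge\rho^2$. When $\rho\le1/16$, this minimum is at least $\rho^2+\nu^2/100$. Telescoping $\log\rho_t^2$ therefore gives
$$\sum_{t\le n:\ \rho_{t-1}\le1/16}\log\Big(1+\frac{\nu_t^2}{100\rho_{t-1}^2}\Big)\le\sum_tW_t+\log s\le C\epsilon\Lambda. \tag{10}$$

## D Proof of Theorem 1

Work on the event where (4), (10) and the conclusions of Lemmas 2 and 3 hold. Its probability is at least $1-Cd^{-\epsilon}\ge1-d^{-\epsilon/2}$. The rest of the argument is deterministic.

### D.1 Low risk forces small spread

Call time $t$ *quiet* if $1/2\le E_t^2\le\eta s/2560$. Call it *early* if $\alpha_t<d^{-1/4}$. The early times form an initial segment.

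**Lemma 5 (Quiet times).**

*(a) If $t$ is quiet and not early, then $\rho_t^2\le10E_t^2/(\eta s)\le1/256$.*

*(b) At most one quiet early time $t<n$ has $\tau_{t+1}\ge d^{-1/4}$.*

*Proof.* By (4) and $\|k_l\|\le1$, all but $\eta s/4$ coordinates $j\in S$ satisfy $\sum_l(1+\chi_l)^2k_{lj}^2\le Cn/s$. Call these coordinates *typical*. For them, Cauchy–Schwarz gives $D_{tj}\le C\sqrt\epsilon B_t$.

The current imbalance is $\mu_{tj}=2\sqrt{p_{tj}q_{tj}}=\mu e^{\ell^+_{tj}+\ell^-_{tj}}$. For small $\epsilon$, Lemmas 2 and 3 imply
$$\alpha_t\mu_{tj}\le d^{-1/3}\|\beta_{t,N}\|\le d^{-1/3}E_t\qquad(j\text{ typical}). \tag{11}$$
Also, at a quiet time, at most $16E_t^2\le\eta s/4$ coordinates have $|e_{tj}|>1/4$.

(a) Let $j$ be typical with $|e_{tj}|\le1/4$. Then $p_{tj}>q_{tj}$, so (11) gives
$$q_{tj}\le\mu_{tj}\le d^{-1/12}\sqrt s\le\frac1{4\sqrt s}.$$
Hence $|p_{tj}-\beta_j^\star|\le|e_{tj}|+q_{tj}\le1/2$, and so $|\xi_{tj}|\le|e_{tj}|+q_{tj}$. Bounding $\phi$ by one on the other coordinates, we get
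$$\eta s\le\Psi(\xi_t,\rho_t)\le\eta s/2+5E_t^2/\rho_t^2,$$
which proves (a).

(b) Suppose $t<t'$ are quiet and early, and $\tau_{t+1}\ge d^{-1/4}$. Choose a typical $j$ with $|e_j|\le1/4$ at both times. Put $P_t=\prod_{l\le t}|1-h_{lj}^2|$. By (2),
$$\beta_{tj}=P_t\beta^0_je^{\pm\omega_{tj}}+2P_t\min(p_{0j},q_{0j})\sinh\omega_{tj},$$
where the sign is that of $\beta_j^0$. By (6), $|\omega_{tj}|\le d^{7\epsilon}\alpha_t<1$. By (11), the last term has modulus at most
$$\mu_{tj}|\sinh\omega_{tj}|\le2d^{7\epsilon-1/3}\sqrt s\le1/4.$$
The same holds at $t'$. Thus $P_t|\beta_j^0|$ and $P_{t'}|\beta_j^0|$ both lie in $[1/6,\,3(L+1)]$.

Since $t'$ is early, every step up to $t'$ has $\tau_l<d^{-1/4}$ or $\tau_l>d^{1/4}$. Step $t+1$ is of the second kind. By (4), correspondingly $|h_{lj}|\le d^{-1/5}$ or $|h_{lj}|\ge d^{1/5}$. Therefore
$$P_{t'}/P_t\ge(d^{2/5}-1)(1-d^{-2/5})^n\ge d^{1/3},$$
a contradiction. ∎

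### D.2 The drift of a missing coordinate

Fix $i\in M_0$. Suppose $T\le n$ is the first time at which $|\beta_{Ti}|>d^{-1/4}\|\beta_{T,N}\|$. Then $T\geq1$, and for $t<T$,
$$E_t^2\ge(\beta_i^\star-\beta_{ti})^2+\sqrt d\,\beta_{ti}^2\ge\tfrac12,\qquad |k_{t+1,i}|\le L/E_t+d^{-1/4}.$$
Consequently,
$$D_{Ti}\le Cnd^{-1/4}+\sum_{t\le T}\log\Big(1+\frac{L\nu_t(1+\chi_t)}{E_{t-1}}\Big).$$
We split the sum according to the state at time $t-1$.

- **Not quiet.** Here $E_{t-1}^2\ge cs$. By Cauchy–Schwarz and (4), these terms total at most $C\sqrt{V_Tn/s}\le C\sqrt\epsilon B_T$.
- **Quiet and not early.** By Lemma 5(a), each term is at most $\log(1+xy)$ with $x=\nu_t/(10\rho_{t-1})$ and $y=C(1+\chi_t)/\sqrt s$. We have $2\log(1+xy)\le\log(1+x^2)+y^2$. By (10) and (4), these terms total at most $C\epsilon\Lambda$.
- **Quiet and early.** Steps with $\tau_t<d^{-1/4}$ contribute at most $Cnd^{-1/4}$. By Lemma 5(b) there is at most one other step, and it contributes at most $\log(C\sqrt n)\le C\epsilon\Lambda$.

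Since $B_T\ge\Lambda$, we conclude that $D_{Ti}\le C\sqrt\epsilon B_T$. Now (5), (6) and Lemma 2 give
$$|\beta_{Ti}|\le\mu\, e^{2\max(\ell^+_{Ti},\,\ell^-_{Ti})}\min(1,|\omega_{Ti}|)\le d^{7\epsilon}\alpha_T\,\mu\,e^{2U_T+C\sqrt\epsilon B_T}.$$
Choose $\epsilon$ so that $C\sqrt\epsilon\le c_1$ and $7\epsilon\le1/12$. By Lemma 3, the right side is at most $d^{-1/4}\|\beta_{T,N}\|$. This contradicts the definition of $T$ and proves the first assertion.

The first assertion gives $\|\beta_{t,N}\|^2\ge(\sqrt d/m)\|\beta_{t,M_0}\|^2\ge d^{1/3}\|\beta_{t,M_0}\|^2$. Therefore
$$\|e_t\|^2\ge\min_{w}\big\{\|\beta^\star_{M_0}-w\|^2+d^{1/3}\|w\|^2\big\}\ge(1-d^{-1/3})\|\beta^\star_{M_0}\|^2. \qquad ∎$$

## E Proofs of the Upper Bounds

In both proofs $\mu=d^{-3}$. Put
$$R=\sum_{j\notin S}p_j+\sum_{j\le d}q_j.$$
Then $R_0\le d^{-2}$, and $e$ differs from $(\beta^\star-p)_S$ by a vector of $\ell_1$ norm at most $R$. By (2), $p_jq_j\le\mu^2/4$ as long as all steps have had $|h_j|\le1$.

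### E.1 Proof of Theorem 2

Let $\gamma=c_0/s$ with $c_0$ small, and let $T=\lceil7\Lambda/\gamma\rceil$. For $j\in S$ put $\pi_j=p_j/\beta_j^\star$, and let $Q=\sum_{j\in S}\pi_j^2$. Choose $C_1\ge16$, depending on $L$, such that
$$2k\,x^k(L+2-x)\le C_1-x^k\qquad(x\ge0,\ k\in\{2,4\}).$$
Let $T_*$ be the first time that $\max_{j\in S}|h_{tj}|>1/2$, or $R_t>1/d$, or $Q_t>2C_1s$.

Before $T_*$ we have $\|e\|^2\le Cs$. The next step then has conditional moments $\mathbb Eh=\gamma e$ and $\mathbb E|h_j|^k\le C_k(\gamma\|e\|)^k$. Below, $\Delta$ denotes a one-step increment, and its moments are conditional on the past.

**Stopping is unlikely.** By the sixth moment bound, the first condition triggers by time $T$ with probability at most $CsT\cdot s^{-3}=O(\Lambda/s)$.

For $R$, the first-order drift of $p_j+q_j$ is $-2\gamma\beta_j^2\le0$ when $j\notin S$. The first-order drift of $q_j$ is at most $2\gamma p_jq_j$ when $j\in S$. Thus
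$$\mathbb E\Delta R\le Cc_0\gamma R+\gamma s\mu^2.$$
For small $c_0$, this gives $\mathbb ER_{T\wedge T_*}\le d^{-3/2}$. The second condition therefore triggers with probability at most $d^{-1/2}$.

For $Q$, note that $e_j\le L+1-\pi_j$. For small $c_0$ and $k\in\{2,4\}$,
$$\mathbb E\Delta\pi_j^k\le2k\gamma\pi_j^k(L+2-\pi_j)\le\gamma(C_1-\pi_j^k).$$
With $k=4$, this gives $\mathbb E[\pi_{tj}^4;\,t<T_*]\le C_1$. With $k=2$, the drift of $Q$ is at most $\gamma C_1s$, and it is nonpositive when $Q\ge C_1s$. Separating the linear term in $h$ also gives
$$\mathbb E(\Delta Q)^2\le C\gamma^2s\sum_{j\in S}\pi_j^4+C(\gamma^2sQ)^2.$$
The stopped martingale part of $Q$ thus has variance $O(T)$. It must oscillate by at least $C_1s/2$ for $Q$ to exceed $2C_1s$. By Doob's inequality, this has probability $O(T/s^2)=O(\Lambda/s)$.

**Contraction.** Let
$$G=\sum_{j\in S}(\pi_j+\pi_j^{-1}-2),\qquad F=\sum_{j\in S}(1-\pi_j)^2.$$
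For $|h|\le1/2$, we have $(1+h)^{-2}\le1-2h+8h^2$. On that event, the next value of the $j$-th summand of $G$ is at most
$$\pi_j(1+h_j)^2+\pi_j^{-1}(1-2h_j+8h_j^2)-2+8h_j^2.$$
This expression is nonnegative for every $h_j$, so we may take its full expectation. We also have
$$\sum_{j\in S}e_j(\pi_j-\pi_j^{-1})\le-G-F+s\mu^2,\qquad \|e\|^2\le C(F+d^{-2}).$$
For $t<T_*$ and small $c_0$, the conditional mean of $G_{t+1}\mathbf 1\{t+1<T_*\}$ is therefore at most
$$G-2\gamma(G+F)+2\gamma s\mu^2+C\gamma^2\|e\|^2(G+2s)\le(1-\gamma)G+\gamma d^{-2}.$$
Since $G_0\le d^5$, it follows that $\mathbb E[G_T;\,T<T_*]\le2d^{-2}$. Outside a further event of probability $2d^{-1/2}$, we have $G_T\le d^{-3/2}$. Then every $\pi_j\le2$, so $F_T\le2G_T$ and $\|e_T\|^2\le1/d$. ∎

### E.2 Proof of Theorem 3

The argument follows the signal and error decomposition of Vaškevičius et al. (2019). Let $\widehat\Sigma=X^\top X/n$, so that $h=\gamma\widehat\Sigma e$. Fix small constants $\theta$ and $\gamma$ depending on $L$.

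For $n\ge C(s+\Lambda)$, with probability $1-1/d$, we have $\|\widehat\Sigma_{JJ}-I\|_{\rm op}\le\theta$ for every $J=S\cup\{j\}$. On this event all entries of $\widehat\Sigma$ have modulus at most $2$.

Let $i$ be the missing coordinate, $f=(\beta^\star-p)_S$ and $T=\lceil17\Lambda/\gamma\rceil$. We show by induction up to time $T$ that
$$\|f_{S\setminus\{i\}}\|\le\tfrac12,\qquad \tfrac\mu2\le p_i\le\beta_i^\star+\tfrac12,\qquad R\le d^{-3/2}.$$
Under these bounds, put $\delta=\theta\|f\|+2/d\le\theta(L+2)$. Then $\|h_S/\gamma-f\|\le\delta$, and $|h_j|\le\gamma\delta$ for $j\notin S$.

The update is $f_j'=f_j-p_j(2+h_j)h_j$. On any $J\subseteq S$ where all $p_j\ge1/2$, it gives
$$\|f_J'\|\le(1-\gamma/2)\|f_J\|+3\gamma(L+1)\delta. \tag{12}$$
Taking $J=S\setminus\{i\}$ preserves the first bound.

While $f_i>1/2$, we have $h_i\ge\gamma/4$. So $p_i$ grows by a factor of at least $e^{\gamma/3}$ per step, and by an amount of at most one. Within $\lceil12\Lambda/\gamma\rceil$ steps we reach $|f_i|\le1/2$. Inequality (12) with $J=\{i\}$ maintains this afterwards, which preserves the second bound.

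For $j\in S$, we have $q_j\le\mu^2/(4p_j)\le\mu/2$. The other terms of $R$ grow in total by a factor of at most $e^{2\gamma\theta(L+2)T}\le\sqrt d$. This preserves the third bound.

Once $|f_i|\le1/2$, inequality (12) with $J=S$ gives $\|f'\|\le(1-\gamma/4)\|f\|+C\gamma/d$. At least $4\Lambda/\gamma$ steps remain. Hence $\|e_T\|\le C/d$, and so $\|e_T\|^2\le1/d$. ∎
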